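# More is Barely Merrier: The Optimal Reward Exponent for Stateless Server Sampling in Multi-Server PIR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-server private information retrieval (PIR) is private only while the queried servers do not collude. Gong, Henry, Psomas and Kate deter collusion by rewarding a colluder who reports it. For an indefinitely repeated service in which each client samples $k$ of $\ell$ servers, they argue that a reward of $O(1/\ell)$ times the secret's worth suffices.

We show that, once all equilibria are considered, the right order under their per-query payments is $\ell^{-\alpha}$ up to logarithmic factors, where $\alpha=\frac{1-\delta}{(k-1)\delta}$. Here $k$ is fixed, as is the discount factor $\delta>1/k$ between consecutive queries of an average server. The lower bound holds for every distribution from which clients independently sample their servers, however large the penalty. It assumes that servers answering the same query can talk and can deliver the secret to just one of them. Uniform sampling attains the bound if reports are seen only by those servers and there is no communication outside a query.

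## 1. Introduction

A multi-server PIR client splits its query among several servers, and its privacy rests on their not combining the pieces [1]. Collusion leaves no trace in the protocol, so Gong, Henry, Psomas and Kate [2] discourage it with payments. The first colluder to report earns a reward $\lambda_r$, and the others pay a penalty $\lambda_p$.

Repetition is the difficulty, since a server may pass up the reward to keep a profitable relationship alive. A large reward is unattractive, because the service fees must exceed it to stop clients from staging accusations. The remedy in [2] is a large pool. Let $V$ be the worth of a secret. Theorem 2 of [2] states that non-collusion is the only equilibrium outcome once the penalty is large enough and $\lambda_r$ exceeds roughly
$$\frac{\delta}{1-\delta}\cdot\frac{(k-1)^2}{\ell}\cdot V .$$
Its proof treats strategies in which a server shuns those who have reported *it*. A small game shows what other strategies can do.

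**Rumor game.** Among $\ell$ players, random pairs meet, and each player has one meeting per unit of time on average. One player cheats a partner. If only the victim holds a grudge, the cheater feels nothing for about $\ell$ units of time. If everyone who has heard the story repeats it at each meeting, it reaches one of the cheater's partners after about $\ln\ell$ units. At discount rate $\rho$, a punishment that distant still has weight $\ell^{-\rho}$.

**Can better sampling help?** For uniform matching, this is the familiar logic of community enforcement [3, 4]. A system designer, however, need not sample uniformly. Clients could draw their servers from a hypergraph of high girth, from a hierarchy, or from a distribution with very unequal loads. Any of these might keep a rumor away from its subject for longer. We prove that none improves the exponent.

### 1.1. Contributions

All results concern the game of Sections 2 and 3, with $k$ and $\delta>1/k$ fixed.

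First, we prove a **lower bound for every stateless sampling rule**. If $\lambda_r\le cV\ell^{-\alpha}/\ln^{10}\ell$, some sequential equilibrium leaks queries. Under uniform sampling, with $\lambda_r\ge CV\ell^{-\alpha}$ and $\lambda_p\ge k\lambda_r$, no Nash equilibrium does. As $\lambda_r/V\to0$, the smallest adequate pool therefore has size
$$(V/\lambda_r)^{\frac{(k-1)\delta}{1-\delta}+o(1)} .$$
The factor $\delta/(1-\delta)$, which multiplies the pool size in [2], belongs in the exponent.

Second, we find the **cost of partial protection**. For $\theta\in(\alpha,1]$, protecting a fraction $\theta$ of the queries takes a reward of $V\ell^{-\alpha/\theta}$, up to logarithmic factors. With a reward of $O(V/\ell)$, every stateless rule has an equilibrium that leaks a fraction $1-\alpha-o(1)$ of all queries. The main ingredient of both results is a bound on how long any sampling distribution can delay a rumor's return (Theorem 2).

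Third, we apply known techniques to the **sample parameters of [2]**: $k=2$, $\delta=0.99$, $V=100$, $\lambda_r=0.99$ and $\lambda_p=200$. These were proposed for $10^4$ servers. With uniform sampling and a public coin, an equilibrium leaks every query for all $\ell\le10^{198}$. A coordinated rotation, which is not stateless, deters collusion with 1,840 servers.

## 2. Preliminaries and overview

### 2.1. Definitions

**Sampling rules.** One query is served at each step $n=1,2,\dots$. We call this a *run*, and its set of $k$ servers is its *type*. A *stateless rule* draws the types independently from a distribution $\pi$. We ignore types of probability zero.

**Discounting.** The calculation in [2] discounts by $\delta$ between consecutive runs of the same server, whatever $\ell$ is. In effect, demand grows with the pool. To match this, put $\rho=(1-\delta)/\delta$ and discount each step by $\beta=\ell/(\ell+k\rho)$. Then $\alpha=\rho/(k-1)$.

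For the analysis, place the steps at the points $t_n$ of an unobserved Poisson process of rate $\ell/k$. Since $\mathbb E e^{-\rho t_n}=\beta^n$, expected payoffs equal those under continuous discounting at rate $\rho$. Runs of type $e$ arrive at rate $w_e=\pi(e)\ell/k$. The *load* of server $x$ is $d_x=\sum_{e\ni x}w_e$. The average load is 1, and a server of load 1 has expected discount factor exactly $\delta$ between its runs.

**Definition 1 (Echo).** Let $g$ and $g'$ be runs containing $x$, with $g'$ later. We call $g'$ an *echo* of $g$ for $x$ if there are runs $g=g_0,g_1,\dots,g_m=g'$, in chronological order, such that consecutive runs share a server other than $x$.

The echoes are the runs of $x$ that news from $g$ can reach without the help of $x$.

**Mecke formula** [5, Theorem 4.4]. If $\omega$ is a Poisson process with intensity $\mu$ and $f\ge0$, then
$$\mathbb E\sum_{\text{distinct }a_1,\dots,a_j\in\omega}f(a_1,\dots,a_j;\omega)=\int\mathbb E f(a_1,\dots,a_j;\omega\cup\{a_1,\dots,a_j\})\,d\mu^j .$$

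### 2.2. Threat model

All servers are rational. The type of each run is public when it is drawn, as in [2]. Messages, moves and payments in a run are seen only by its members. There is no other communication, and there are no side payments or contracts.

This is less than the colluders have in [2], where reports are posted publicly and covert channels are unrestricted. Some restriction is needed for the pool size to matter. With public reports and uniform sampling, the strategy "collude until anyone reports" is an equilibrium for every $\ell$ whenever $\lambda_r\le V\delta/(1-\delta)$. Our lower bound holds despite these restrictions, while our upper bounds rely on them.

### 2.3. Solution overview

A report costs its author nothing before its first echo. Late echoes therefore give deterrence. For the converse, we show that every stateless rule gives some server many early echoes. We charge its reports to distinct echoes and build an equilibrium from this charging.

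**Organization of contents.** Section 3 states the main theorem and treats uniform sampling. Section 4 proves the lower bound from a round-trip theorem, which is proved in Section 5. Section 6 discusses rotation.

## 3. Collusion deterrence

**Order of events.** A run has four stages. Moves within a stage are simultaneous and are then seen by all members.

0. Each member sends a message, which is a set of server names.
1. Each member chooses to collude ($C$) or not ($\bar C$). The run ends unless all choose $C$.
2. Each member is amicable ($A$) or deceitful ($D$). If all play $A$, all learn the secret. If exactly one plays $D$, only that server learns it. Otherwise nobody does.
3. Each member who learned the secret reports ($R$) or stays silent ($\bar R$).

Stages 1–3 are the game of [2] in its "good case" for a lone deceiver. We measure payoffs net of the service fee and absorb forfeited fees into $\lambda_p$. Learning the secret is worth $V$. If there are reports, a uniformly chosen reporter gains $\lambda_r$ and every other member loses $\lambda_p$. As in [2], $0<\lambda_r\le\lambda_p$. A query *leaks* if some server learns its secret.

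**Solution concept.** The collusive equilibria we construct are sequential [6], and hence subgame perfect. Our deterrence results hold for all Nash equilibria.

**Theorem 1.** *Fix $k\ge2$, $\delta\in(1/k,1)$ and $\theta\in(\alpha,1]$. There are constants $c,C>0$ for which the following hold in the game above.*

*(a) For every $\ell\ge k$ and every stateless rule, if $\lambda_r\le cV\ell^{-\alpha/\theta}/\ln^{10}\ell$, then some sequential equilibrium leaks each query with probability greater than $1-\theta$.*

*(b) For all large $\ell$ there is a stateless rule, uniform when $\theta=1$, with the following property. If $\lambda_r\ge CV\ell^{-\alpha/\theta}$ and $\lambda_p\ge k\lambda_r$, then every Nash equilibrium leaks each query with probability at most $1-\theta$.*

### 3.1. Non-collusion outcome from late echoes

The next lemma applies whenever the types are chosen independently of the play.

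**Lemma 1.** *Suppose that, given the types up to any run, each member $x$ of that run has an expected discounted number of at most $\Phi$ runs from its first echo onward. If $\lambda_r>(V+\lambda_r)\Phi$ and $\lambda_p\ge k\lambda_r$, then no query leaks in any Nash equilibrium.*

*Proof.* We use deviations of the following form. Server $x$ changes its play in one run. It then behaves as if it had not done so until the first echo, which it recognizes from the public types. From the echo onward it plays $\bar C$ and earns zero.

Couple the original and modified plays using the same coins. By induction on the steps, the view of another server can differ only if a chain as in Definition 1 has reached it. So the runs of $x$ between the changed run and the first echo are unaffected.

First suppose that, with positive probability, $x$ learns a secret and stays silent. Let it report instead, privately simulating any lottery that would have occurred. It gains $\lambda_r$ if nobody else reports, and at least $(\lambda_r+\lambda_p)/k\ge\lambda_r$ otherwise. It later loses at most $(V+\lambda_r)\Phi<\lambda_r$. Hence, on the equilibrium path, everyone who learns a secret reports.

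Let $m(h)$ be the probability that the last run of a type history $h$ leaks, given $h$. Put $m^*=\sup_h m(h)$. At $h$, let one member replace $A$ by $D$ and report if it learns the secret. It can simulate the original stage 3, because all who would have learned the secret would have reported.

Summed over the $k$ possible deviators, the immediate gains are at least $(k-1)\lambda_p\,m(h)$. Echoes are determined by the types, so each deviator later loses at most $(V+\lambda_r)\Phi m^*$. None of the deviations is profitable, and therefore
$$(k-1)\lambda_p\,m^*\le k(V+\lambda_r)\Phi\,m^* .$$
The hypotheses force $m^*=0$. ∎

*Proof of Theorem 1(b).* If $\theta=1$, sample uniformly. Otherwise, send each query to $k$ fixed servers with probability $1-\theta$, and with probability $\theta$ sample uniformly from the rest. The fixed servers never interact with the rest. In both cases the uniform pool has $\ell'\ge\ell-k$ servers, each of load $\sigma=\theta+O(1/\ell)$.

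Start a rumor with the $k-1$ partners of $x$ in a run, and let it spread at every run. The time $\tau$ at which $x$ hears it is the time of the first echo. The expected number of informed servers at time $t$ is at most $(k-1)e^{(k-1)\sigma t}$. By symmetry,
$$\Pr[\tau\le t]\le u\,e^{(k-1)\sigma t},\qquad u=(k-1)/\ell' .$$
Thus $ue^{(k-1)\sigma\tau}$ stochastically dominates a uniform variable on $[0,1]$. With $a=\alpha/\sigma<1$, we get
$$\mathbb Ee^{-\rho\tau}\le\frac{u^a}{1-a}=O(\ell^{-\alpha/\theta}).$$
Apply Lemma 1 to the uniform pool with $\Phi=(1+\sigma/\rho)\,\mathbb Ee^{-\rho\tau}$. ∎

### 3.2. Full collusion under uniform sampling

For uniform sampling, Ellison's contagion argument [4] gives explicit numbers. It needs no messages, and every member of every run learns the secret. Let $\nu$ be the number of steps from a run of $x$ to its first echo.

**Proposition 1.** *Assume uniform sampling and a public random coin. If $\lambda_r\le(V+\lambda_r)\mathbb E\beta^\nu$, some sequential equilibrium leaks every query. For $k=2$, we have $\mathbb E\beta^\nu\ge(e\ell)^{-\alpha}$.*

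*Proof.* Choose $b\le\beta$ with $\lambda_r=(V+\lambda_r)\mathbb Eb^\nu$. Messages are ignored. A *healthy* server plays $CA\bar R$. It becomes *infected* on seeing any other move, including its own, and then plays $CDR$. All servers start healthy. Before each step, the coin makes everyone healthy with probability $1-b/\beta$, so the consequences of a move are discounted by $b$. Take beliefs from vanishing uniform trembles. A healthy server then believes that all are healthy.

Suppose $x$ will play $CDR$ in all later runs. It earns $V+\lambda_r$ in those with no infected partner and zero in the rest. Infecting its current partners spoils an additional run only if that run is an echo of the current run and of no later run of $x$. When everyone else is healthy, this condition is also sufficient. Reversing the sequence of types turns it into the event that the current run is the first echo of the spoiled one. So infecting the current partners costs at most $(V+\lambda_r)\mathbb Eb^\nu=\lambda_r$, with equality when everyone else is healthy.

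A healthy server is therefore indifferent between starting to report now and starting at its next run. By iteration, it is indifferent between starting now and never. An infected server weakly prefers reporting to sparing healthy partners.

The remaining one-shot deviations do not help. Playing $D$ against healthy partners is equivalent to reporting. Playing $\bar C$, or $A$ followed by $R$, spreads the same infection as $CDR$ and earns no more. Once the partners are certain to be infected, reporting is optimal. For consistent beliefs and discounted bounded payoffs, the absence of profitable one-shot deviations implies sequential rationality [7].

For $k=2$, use the rumor from the previous proof. With $j$ servers informed, the next is informed at rate $j(\ell-j)/(\ell-1)$. Independently of the waiting times, $x$ is still uninformed at that point with probability $(\ell-j)/(\ell-1)$. Hence $\mathbb E\tau=\sum_{j<\ell}1/j\le1+\ln\ell$, as in [8]. Jensen's inequality gives $\mathbb E\beta^\nu=\mathbb Ee^{-\rho\tau}\ge(e\ell)^{-\alpha}$. ∎

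For the sample parameters, $\alpha=1/99$ and $(V+\lambda_r)/\lambda_r>102$. The proposition applies for all $\ell\le102^{99}/e$, which exceeds $10^{198}$.

## 4. Collusion under every stateless rule

Proposition 1 tunes one number to make every server indifferent, which relies on symmetry. For general rules, we let one member of each run receive the secret while the others help.

**Definition 2.** A set $F$ of types containing $x$ is *self-enforcing for $x$* if the following holds after every history. Suppose $x$ selects current and future runs with types in $F$, without knowledge of later types. Let $I$ be the set of selected steps. Let $E$ be the set of steps whose run has its type in $F$ and is an echo of a selected run. Then
$$\lambda_r\,\mathbb E\sum_{n\in I}\beta^n\le V\,\mathbb E\sum_{n\in E}\beta^n .$$

A run counts only once in $E$, even if it echoes many reports. A disjoint union of self-enforcing sets for $x$ is self-enforcing, by adding the inequalities.

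### 4.1. Sequential equilibrium

**Lemma 2.** *Let $(F_x)$ be disjoint sets of types, with $F_x$ self-enforcing for $x$. Some sequential equilibrium leaks every query whose type lies in $\bigcup_xF_x$.*

*Proof.* In runs of other types, all members play $\bar C$, followed off the path by $D$ and $R$. These moves have no later consequences and are optimal within the run.

Divide the rest of the game into components. The *$x$-component* consists of all decisions whether to name $x$ in a message, together with stages 1–3 of the runs in $F_x$. An *$x$-alarm* occurs when $x$ reports as the lone deceiver in such a run, or when another server names $x$. A server is *alert* in this component once it has witnessed an $x$-alarm, including one it raised.

**Strategies.**

- A server $y\ne x$ names $x$ exactly when alert. In runs in $F_x$ it plays $C$, then $D$ if alert and $A$ otherwise. It reports if it learns the secret.
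- Server $x$ never names itself and plays $CD$ in runs in $F_x$. As the lone deceiver, it stays silent unless it is alert. If all members have played $A$, it reports.
- Once alert, $x$ makes its reporting decisions optimally, given the public types and its view of this component.

**Beliefs.** Perturb each binary decision independently. A server that is not alert raises an alarm with probability $\epsilon^{1/\epsilon}$. Every other mistake has probability $\epsilon$. Let $\epsilon\to0$ along a subsequence on which all beliefs converge.

Given the public types, the components are independent. The beliefs of $x$ about its component do not depend on its own strategy, so they can be fixed first. Its optimal decisions then exist, since it faces a discounted decision problem with finitely many actions.

The view of a server that is not alert can be explained by finitely many mistakes of probability $\epsilon$ and no alarm. In the limit, such a server is certain that no $x$-alarm has occurred anywhere.

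**Optimality.** Payoffs add over components, and play in one component neither affects nor reveals play in another. We can therefore check each component separately.

A helper $y\ne x$ cannot expect a positive payoff, since $x$ plays $D$. Its prescribed strategy earns zero. Indeed, if $y$ is alert, there are two deceivers, and otherwise $y$ is certain that $x$ will stay silent. If a mistake has already given $y$ the secret, reporting is optimal and has no later effect. The same is true of a report by $x$ after all have played $A$.

For $x$, playing $CD\bar R$ is always at least as good as playing $\bar C$ or $A$. It raises no alarm and gives $x$ at least as much information. If all helpers play $A$, it earns $V$, whereas $A$ earns at most $V+(\lambda_r-(k-1)\lambda_p)/k\le V$. Otherwise it earns zero, and $A$ earns at most zero. Thus only the reports of $x$ as lone deceiver remain to be checked. For an alert $x$ they are optimal by construction.

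If $x$ is not alert, it expects silence to earn $V$ in every run in $F_x$. After a report, every echo contains an alert helper, so $x$ earns nothing in the echoes that lie in $F_x$. By Definition 2, no reporting strategy improves on silence. ∎

The helpers in this equilibrium are indifferent about helping. Proposition 1 shows that, for uniform sampling, collusion does not depend on having helpers who gain nothing.

### 4.2. Existence of self-enforcing sets

Write $L=\ln\ell$. Implicit constants depend only on $k$, $\delta$ and $\theta$. Fix a set $U$ of types with $\pi(U)\ge\theta$, and discard all other runs. Loads now refer to the remaining runs. Discarding runs cannot create echoes.

To handle unequal loads, split each server $x$ into $\lceil d_x/L\rceil$ *clones*, and call $x$ their *owner*. Assign each run of $x$ to an independent, uniformly random clone of $x$. This gives a Poisson process of runs on clones, each of load at most $L$. Clones exist only in the analysis.

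**Theorem 2 (Round trips).** *Let $\ell$ be large, and suppose that every two servers share runs at rate at most $L^{-5}$. Put $S=\frac{L+15}{(k-1)\theta}$. There is a clone $u$ such that, with probability $\Omega(L^{-8})$, the interval $[0,S]$ contains two runs of $u$, the later being an echo of the earlier for the owner of $u$.*

We prove this in Section 5.

**Lemma 3.** *If $\lambda_r/V\le c\,\ell^{-\alpha/\theta}L^{-10}$ for a small enough constant $c$, then $U$ contains a nonempty set that is self-enforcing for some server.*

*Proof.* Put $\eta=\lambda_r/V$. It suffices to find $x$, $F$ and a way of pairing some runs in $F$ with later echoes in $F$, such that:

1. no run is the later member of two pairs; and
2. given the types and times up to any run in $F$, the expected discount factor from that run to its later partner is at least $\eta$, counting zero if there is no partner.

Charging each selected run to its partner then proves the inequality in Definition 2.

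Suppose two servers $x,y$ share runs at rate $a>L^{-5}$. Let $F$ consist of the types containing both, and pair each such run with the next. The expected discount factor is $a/(a+\rho)=\Omega(L^{-5})\ge\eta$. The same pairing handles bounded $\ell$, where some two servers share runs at rate $\Omega(1)$.

Otherwise Theorem 2 applies. Let $x$ own the clone it provides, and let $x$ have $m$ clones. By symmetry, the conclusion holds for each of them.

Call a run and one of its echoes for $x$ a *tight pair* if both belong to the same clone, and no other run–echo pair of that clone lies in the closed time interval between them. Tight pairs satisfy condition 1, since two pairs with the same later run would be nested. Tightness depends only on the process in that interval, and it is preserved by time reversal.

Let $N(e,f)$ be the expected discount factor from a run of type $e$ to its later tight partner, counting only partners of type $f$. By the Mecke formula,
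$$w_eN(e,f)=w_ew_f\int_0^\infty \exp(-\rho s)\Pr[\text{runs }e\text{ at }0\text{ and }f\text{ at }s\text{ form a tight pair}]\,ds .$$
This expression is symmetric in $e$ and $f$.

An interval containing a run–echo pair of a clone contains a tight pair of that clone. So $[0,S]$ contains $\Omega(mL^{-8})$ tight pairs in expectation. Since $d_x\le mL$ and $S=O(L)$,
$$\sum_{e,f\ni x}w_eN(e,f)\ \ge\ \frac{\exp(-\rho S)}{S}\,\Omega(mL^{-8})\ =\ d_x\cdot\Omega(\ell^{-\alpha/\theta}L^{-10})\ \ge\ 2\eta d_x . \tag{1}$$

Start with all types in $U$ that contain $x$. While the current set $F$ has a type $e$ with $\sum_{f\in F}N(e,f)<\eta$, delete it. By symmetry, this lowers $\sum_{e,f\in F}w_eN(e,f)$ by less than $2\eta w_e$. By (1), the process cannot delete everything. The tight pairs with both types in the remaining set satisfy condition 2. ∎

*Proof of Theorem 1(a).* While the unassigned types have probability at least $\theta$, apply Lemma 3 to them and add the resulting set to $F_x$ for its server $x$. There are finitely many types, so this ends with assigned probability greater than $1-\theta$. Apply Lemma 2. ∎

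## 5. Round trips

We now prove Theorem 2. Under uniform sampling it is a birthday paradox. Once a rumor from $u$ has reached $\sqrt\ell$ servers, it is likely to meet the $\sqrt\ell$ servers that can carry it back in the same amount of time. For a general rule, two independent sets of this size may be clustered and miss each other. Waiting until they exhaust the pool would double the exponent. We instead count only routes whose early part does not predict their endpoint too well.

### 5.1. Setup

Let $n\le\ell(1+1/L)$ be the number of clones. In this section, $w_e$ denotes the rate of a set $e$ of $k$ clones. Let $M_{uv}$ be the rate of runs containing both $u$ and $v$, with $M_{uu}=0$. The row sums of $M$ are at most $(k-1)L$. Its largest eigenvalue $\kappa$ is at least its average row sum, so
$$\kappa\ge\frac{(k-1)\theta}{1+1/L}.$$
Let $\varphi\ge0$ be a corresponding unit eigenvector. Define $T$ by $\kappa T=\frac12\ln n+6$. For large $\ell$, we have $\kappa T\le L$ and $2T\le S=O(L)$.

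A *route* is the itinerary of a token that may *jump* from its holder to another member of a run when that run occurs. It records the time, the type and the new holder at each jump. Write $X_s$ for the holder at time $s$, after any jump at that time.

We say that $u$ *reaches* $v$ if some route in the process leads from $u$ to $v$ and its holders have distinct owners. Let $B(u)$ be the set of clones other than $u$ that $u$ reaches during $[0,T]$.

By time reversal, the other clones that reach $u$ during $[T,2T]$ form an independent copy $B'(u)$ of $B(u)$. If the two sets meet, joining the two routes gives the required echo. It therefore suffices to find $u$ with
$$\Pr[B(u)\cap B'(u)\ne\emptyset]=\Omega(L^{-8}). \tag{2}$$
The left side is at least $\Pr[v\in B(u)]^2$ for each $v$. We may thus assume that
$$\Pr[v\in B(u)]\le L^{-4}\quad\text{for all }u\ne v. \tag{3}$$

**An auxiliary walk.** Consider a walk on the support of $\varphi$ that jumps at rate $\kappa$. From $u$, it chooses a type $e\ni u$ and a member $v\in e\setminus\{u\}$ with probability $w_e\varphi_v/(\kappa\varphi_u)$. These probabilities sum to 1 because $M\varphi=\kappa\varphi$. The walk and its jump chain are reversible with stationary law $\varphi^2$. Write $p_s(u,v)$ for the walk's transition probabilities.

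For a route starting at $u$, define
$$W_s=e^{-\kappa s}\varphi_{X_s}/\varphi_u .$$
Under the walk, a route of duration $t$ with types $e_1,\dots,e_j$ has density $W_t\prod_iw_{e_i}$. The Mecke formula gives, for $f\ge0$,
$$\mathbb E\sum_{\text{routes }\gamma\text{ from }u\text{ in }\omega}W_t(\gamma)f(\gamma,\omega)=\mathbb E f(\gamma,\omega\cup\gamma). \tag{4}$$
On the right, $\gamma$ is drawn from the walk independently of $\omega$, and its runs are added to $\omega$.

### 5.2. Good routes

Call a route *simple* if it has at most $20L$ jumps and, in each of its runs, no member other than the incoming holder shares an owner with a member of an earlier run of the route.

**Claim 1.** *The stationary walk on $[0,T]$ is simple with probability at least $0.9-o(1)$.*

*Proof.* It has more than $20L$ jumps with probability at most $1/20$. Call a jump from $u$ to $v$ *steep* if $\varphi_v>K\varphi_u$. The expected number of steep jumps is
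$$T\sum_{u,v:\ \varphi_v>K\varphi_u}M_{uv}\varphi_u\varphi_v\le\frac TK\sum_{u,v}M_{uv}\varphi_v^2\le\frac{T(k-1)L}{K}.$$
This is at most $1/20$ for a suitable $K=O(L^2)$.

Fix a server other than the current holder's owner. By the hypothesis on shared rates, the next jump is non-steep and uses a run containing that server with probability at most $(k-1)KL^{-5}/\kappa=O(L^{-3})$. Take a union bound over $20L$ jumps and $O(L)$ earlier owners. ∎

Call a route of duration $t$ from $u$ to $z$ *good* if it is simple, has at least one jump, and satisfies
$$W_s^2\,p_{t-s}(X_s,z)\le p_t(u,z)\qquad\text{for all }s\in[0,t]. \tag{5}$$

**Claim 2.** *There are $u$ and $t\le T$ such that the walk of duration $t$ from $u$ is good with probability $\Omega(1/L)$.*

*Proof.* Run the stationary walk on $[0,T]$, and let $z=X_T$. Define
$$\Gamma(s)=e^{-2\kappa s}\varphi_{X_s}^2\,p_{T-s}(X_s,z)=e^{-2\kappa s}\varphi_z^2\,p_{T-s}(z,X_s).$$
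Since $p_{a+h}(z,v)\ge e^{-\kappa h}p_a(z,v)$, the function $\Gamma$ is nonincreasing between jumps. It attains its maximum at a time $s^*$ that is either 0 or a jump time. The part of the route after $s^*$ satisfies (5), which is a restatement of $\Gamma(s^*+s)\le\Gamma(s^*)$.

Given $z$, the starting point has law $p_T(z,\cdot)$. Hence $\Gamma(0)\ge\varphi_z^2/(10n)$ with probability at least $0.9$. With probability $1-e^{-3}>0.95$, there is a jump after time $T-3/\kappa$. In that case the value of $\Gamma$ at the last jump is at most
$$e^{-2\kappa T+6}\varphi_z^2=e^{-6}\varphi_z^2/n .$$
When both events hold, $s^*$ precedes the last jump. A suffix of a simple route is simple. By Claim 1, with probability at least $1/2$, some suffix starting at time 0 or at a jump is good.

Let $q(t)$ be the probability that a stationary walk of duration $t$ is good. Jumps occur at rate $\kappa$, and the walk after a jump is stationary. Counting good suffixes gives
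$$\tfrac12\le q(T)+\kappa\int_0^Tq(t)\,dt .$$
So $q(t)\ge1/(2+2L)$ for some $t$. Average over the starting clone. ∎

### 5.3. Two moments

Fix $u$ and $t$ from Claim 2, and write $p(z)=p_t(u,z)$. Sums over $z$ below range over the support of $p$.

Call a route from $u$ in the process *clean* if, at each of its runs, the incoming holder is the only member that $u$ has already reached. Let $Y(z)$ be the sum of $W_t$ over good, clean routes ending at $z$. Then $Y(z)>0$ implies $z\in B(u)$.

**Claim 3.** $\sum_z\mathbb EY(z)=\Omega(1/L)$.

*Proof.* Add the runs of a fixed good route $\gamma$ to $\omega$. They have $O(L)$ members in total. By (3), with probability $1-O(L^{-2})$, none of these members reaches another using $\omega$ alone.

On this event $\gamma$ is clean. Otherwise, some route would reach a new member of a run of $\gamma$ before that run occurs. Take the portion of that route after its last use of an added run, or all of it if it uses none. This portion joins two distinct members using $\omega$ alone, a contradiction. Now apply (4) and Claim 2. ∎

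Put $G(z,z')=\mathbb E[Y(z)Y(z')]$, and define the norm $\|h\|^2=\sum_{z'}h(z')^2/p(z')$.

**Claim 4.** *There is $J=O(L^2)$ such that $\|G(z,\cdot)\|\le Jp(z)$ for every $z$.*

*Proof.* First, two good, clean routes that share a run agree before that run. Both incoming holders have already been reached, so they are the same clone. If that clone is $u$, neither route has jumped yet. Otherwise it received the token at the same run on both routes, since the later of two different receptions would not be clean. Continue backward.

Now fix a good, clean route $\gamma$ ending at $z$, with holders $X_s$. Another good, clean route $\gamma'$ first differs from it at some time $s$, when $\gamma'$ has some holder $b$. After time $s$, it uses no run of $\gamma$. There are two possibilities at time $s$:

- The route $\gamma$ jumps, and $b$ is a member of that run other than $X_s$.
- The route $\gamma'$ uses a run that is not on $\gamma$ and contains $X_s$ and $b$. Such runs have intensity $M_{X_sb}\,ds$.

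Let $\mu_\gamma$ be the measure on pairs $(s,b)$ with a unit mass for each possibility of the first kind and the stated intensity for the second. Add a unit mass at $(t,z)$ to represent $\gamma'=\gamma$. The total mass is at most
$$J:=20L(k-1)+(k-1)LT+1=O(L^2).$$

Given $(s,b)$, put $W=e^{-\kappa s}\varphi_b/\varphi_u$. By (4), the continuations from $b$ to $z'$ have expected total weight $Wp_{t-s}(b,z')$. Since $\gamma'$ must satisfy (5) at time $s$, its contribution is at most
$$h_{s,b}(z')=Wp_{t-s}(b,z')\cdot\mathbf 1\big[W^2p_{t-s}(b,z')\le p(z')\big].$$
Apply the Mecke formula to the runs of $\gamma$ and the additional runs of $\gamma'$, and drop cleanliness. With $\gamma$ drawn from the walk,
$$G(z,z')\le\mathbb E\Big[\mathbf 1[\gamma\text{ is good and ends at }z]\int h_{s,b}(z')\,d\mu_\gamma(s,b)\Big].$$
The indicator in $h_{s,b}$ gives
$$\|h_{s,b}\|^2\le\sum_{z'}p_{t-s}(b,z')\le1 .$$
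The walk ends at $z$ with probability $p(z)$, so the triangle inequality proves the claim. ∎

*Proof of Theorem 2.* Compute $Y'$ from an independent copy of the process, and let $Z=\sum_zY(z)Y'(z)/p(z)$. By Cauchy–Schwarz and Claim 3,
$$\mathbb EZ=\sum_z\frac{(\mathbb EY(z))^2}{p(z)}\ge\Big(\sum_z\mathbb EY(z)\Big)^2=\Omega(L^{-2}).$$
By Claim 4,
$$\mathbb EZ^2=\sum_z\frac{\|G(z,\cdot)\|^2}{p(z)}\le J^2=O(L^4).$$
Hence $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2=\Omega(L^{-8})$. If $Z>0$, the two copies of $B(u)$ meet. This proves (2). ∎

## 6. Rotation in place of sampling

Statelessness is essential to Theorem 1(a). For $k=2$, the schedule below is the rotation studied by Kamecke [9]. For larger $k$, it uses directions in convex position, a standard device for constructing bridge-free path systems (see [10]).

**Proposition 2.** *For each integer $Q\ge1$ there is a periodic schedule on $k(k-1)^3Q^2$ servers, or $2Q$ servers if $k=2$, with the following property. If $\lambda_r>(V+\lambda_r)\delta^{Q-1}/(1-\delta)$ and $\lambda_p\ge k\lambda_r$, then no query leaks in any Nash equilibrium.*

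*Proof.* The servers are pairs $(i,v)$ with $0\le i<k$ and $v\in\mathbb Z_{(k-1)Q}\times\mathbb Z_{(k-1)^2Q}$. In round $t$, server $(i,v)$ sits at position $v+t(i,i^2)$. The $k$ servers at each position form a run, and the runs of a round are served one after another. For $k=2$ the second coordinate is redundant, and we omit it.

Suppose a server with index $i$ has an echo after $t<Q$ rounds. Let $t_j$ be the number of rounds for which the chain is carried by servers with index $j$. The sums $\sum_jt_j(j-i)$ and $\sum_jt_j(j^2-i^2)$ vanish modulo the respective moduli and are smaller than them in absolute value. So both are zero, and $\sum_jt_j(j-i)^2=0$. This is impossible, because the first carrier has an index other than $i$.

A full round is discounted by $\beta^{\ell/k}\le\delta$. Lemma 1 therefore applies with $\Phi=\delta^{Q-1}/(1-\delta)$. ∎

For the sample parameters, $Q=920$ suffices.

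## 7. Related work

**Deterring privacy-targeted collusion.** The game and the question come from [2]. Our results do not affect its analysis of a known finite number of runs. Gong, Kate, Maji and Nguyen [11] develop deterrence for verifiable secret sharing. Dziembowski et al. [12] force colluders to produce evidence, under assumptions about what can be computed jointly. Kelkar et al. [13] prove an impossibility result for colluders who can bind themselves to penalize whistleblowers. Our lower bound grants the mechanism perfect evidence and gives the colluders no means of commitment.

**Community enforcement.** Contagious punishment is due to Kandori [3] and Ellison [4]. Proposition 1 adapts Ellison's construction, including its use of a public coin to obtain indifference. Wolitzky [14] studies how a monitoring network determines the attainable cooperation. Ali and Miller [15] show that truthful gossip is easier to sustain when only one side can cheat, and Lemma 2 uses this idea. We know of no earlier result that determines the best exponent over all independent matching rules.

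**Short cycles and spreading times.** Logarithmic spreading times on complete graphs are classical [8]. The Moore bound [16] finds short cycles in arbitrary graphs by growing a tree until it exhausts the vertices. Theorem 2 uses the randomness of the runs to stop at the square root. Identity (4) is a standard change of measure from branching processes [17], and the choice of a record time in Claim 2 is in the spirit of Karlsson and Margulis [18].

## 8. Concluding remarks and future directions

With the per-query payments of [2] and reports confined to a run, a larger pool does lower the reward needed for deterrence. For $\delta>1/k$, it does so only at the rate $\ell^{-(1-\delta)/((k-1)\delta)}$, up to logarithmic factors. No stateless rule has a better exponent than uniform sampling. A better exponent requires leaving this setting, for example by coordinating the choice of servers across queries.

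**Future directions.** We do not know whether the factor $\ln^{10}\ell$ can be removed. It is also open whether, for arbitrary rules, the same exponent holds for equilibria in which every colluder learns the secret.
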